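# Global Optimization of Hölderian Functions Compared with the Smallest Family of Overestimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider functions on the $n$-cube satisfying a Hölder condition with known constant and known exponent $1/\beta<1$. We compare the number of evaluations that an algorithm uses to guarantee an accuracy $\varepsilon$ with the smallest number that proves this accuracy for the same function. For the maximum norm, the best worst-case ratio has order $\varepsilon^{1-\beta n}$, and for $n=1$ the midpoint algorithm of Yahyaoui and Ammar attains it. For the Euclidean norm, the order is $\varepsilon^{3/2-\beta n}$ when $n=2,3$, and it lies between $\varepsilon^{\sqrt{2n}-\beta n}$ and $\varepsilon^{\sqrt n-3-\beta n}$ in general. For the maximum norm, reduction to one variable by a suitable α-dense curve preserves the optimal order, while reduction by a Lissajous curve with its usual parameter does not. For the Euclidean norm and $n>(\beta+3)^2$, every reduction by a Lipschitz α-dense curve loses a power of $\varepsilon$.

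**Subject Areas:** Numerical Mathematics, Operational Research

**Keywords:** Global Optimization, Hölderian Functions, Competitive Ratio, Coverings by Balls, Alienor Method

## 1. Introduction

When an objective function is known only through a Hölder inequality, each evaluation provides an overestimator. A global method stops when the lower envelope of these overestimators exceeds the best value found by at most $\varepsilon$. Its evaluations then form a proof of the answer, which can be compared with the shortest such proof.

Yahyaoui and Ammar [1] use two shortcuts to maximize a Hölderian function. They avoid intersecting two overestimators by raising both to a common level and taking a midpoint. They also replace the cube by an α-dense Lissajous curve. We ask what each shortcut costs, function by function, against the shortest proof, and whether another method could do better.

For Lipschitz functions of one variable, Hansen, Jaumard and Lu [2] showed that the method of Piyavskii [3] and Shubert [4] needs at most $4m+1$ evaluations when $m$ suffice. In $n$ variables, Bachoc, Cesari and Gerchinovitz [5] obtained a ratio $O(\eta^{-n}\log(1/\varepsilon))$ when the true Lipschitz constant is at most $1-\eta$ times the one used. Zhao [6] has continued this study, with and without noise. For Hölderian functions, algorithms were given by Gourdin, Jaumard and Ellaia [7] and by Lera and Sergeyev [8]. Rahal and Ziadi [9] and Sahnoune, Guettal and Rahal [10] gave others based on α-dense curves [11]. We know of no earlier determination of the best ratio in the Hölder case.

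For an exponent $1/\beta<1$, no constant ratio is possible, even in one variable and even with randomization. The best ratio there has order $\varepsilon^{1-\beta}$, and the midpoint algorithm attains it. In $n$ variables a grid search costs about $\varepsilon^{-\beta n}$. The best ratio improves on this by a factor $\varepsilon$ for the maximum norm, but by a factor $\varepsilon^{\Theta(\sqrt n)}$ for the Euclidean norm. We find the exact Euclidean exponent for $n\le3$; for $n\geq4$ we only bound it.

Section 2 treats one variable, together with the maximum norm, for which the proof is the same. Section 3 estimates how much of a cube can be barely covered by a family of balls. Section 4 applies this to multivariate optimization. Section 5 gives two test functions that show the cost of the reduction by curves.

## 2. Optimization of a Single Variable Hölderian Function

Let $Q=[0,1]^n$, $\beta>1$, $s=1/\beta$ and $0<\varepsilon\le1$. The norm $\|\cdot\|$ is either the maximum norm or the Euclidean norm $|\cdot|$. The volume of a set $A$ is $|A|$. We normalize the Hölder constant and set

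$$\mathcal H=\{f:Q\to\mathbb R:\ |f(x)-f(y)|\le\|x-y\|^s\text{ for all }x,y\}.$$

The positive constants $c$, $C$, and those implied by $\asymp$, depend only on $n$ and $\beta$.

### 2.1. Overestimators and Certificates

**Definition 1.** A finite set $S\subset Q$ gives the overestimator
$$G_S(x)=\min_{y\in S}\big(f(y)+\|x-y\|^s\big).$$
It is a *certificate* if $\max G_S\le\max_S f+\varepsilon$. The smallest size of a certificate is $m(f)$. The *gap function* of $f$ is $g=\max f+\varepsilon-f$.

**Definition 2.** An *algorithm* evaluates $f$ at points chosen adaptively, possibly using a random seed. For every $f\in\mathcal H$ and every seed, it must stop and return an evaluated point $x^*$ with $f(x^*)\ge\max f-\varepsilon$. If $N(f)$ is its number of evaluations, its *competitive ratio* is
$$\sup_{f\in\mathcal H}\ \mathbb E N(f)/m(f).$$
The infimum of this ratio over all algorithms is $\mathcal R(\varepsilon)$.

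For $0\le\eta\le1/2$, we define $\mathcal R_\eta(\varepsilon)$ by restricting the supremum to functions with Hölder constant at most $1-\eta$. The algorithm must still be correct on all of $\mathcal H$. Thus $\mathcal R_0=\mathcal R$.

**Definition 3.** A *covering* is a finite family of distinct closed balls $B(c_i,r_i)$, with $c_i\in Q$ and $r_i>0$, whose union contains $Q$. Its *depth* is
$$\psi(x)=\max_i\big(r_i^s-\|x-c_i\|^s\big).$$
This is a nonnegative element of $\mathcal H$.

**Proposition 1.** Let $f\in\mathcal H$.

(a) The points evaluated by an algorithm form a certificate.

(b) If $S$ is a certificate, the balls $B(y,g(y)^\beta)$, $y\in S$, form a covering with depth $\psi\le g$.

(c) If a covering by $m$ balls satisfies $g(c_i)\ge r_i^s$ for all $i$, then $m(f)\le m+1$.

*Proof.* (a) Let $S$ be the evaluated set. The function $G_S$ belongs to $\mathcal H$ and agrees with $f$ on $S$. With the same seed, the algorithm returns the same point for $G_S$, and this answer must be correct.

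(b) Each $x$ has some $y\in S$ with $f(y)+\|x-y\|^s\le\max f+\varepsilon$, that is, $\|x-y\|^s\le g(y)$. Also $g(x)\ge g(y)-\|x-y\|^s$ for all $y$.

(c) Take the centers together with a maximizer of $f$. ∎

### 2.2. Description of the Algorithms

We recall the *midpoint algorithm* of [1] on an interval $[a,b]$. We use the exponent $\beta$ in every trimming length, as in the first step of [1], and we drop intervals that trimming reduces to a point or to nothing.

The algorithm keeps the best value $\varphi$ and a list of intervals. An interval of half-width $w$ carries a level $M$ and a height $H=M+w^s$.

- **Initialization.** Evaluate $f(a)$ and $f(b)$, and let $M$ be the larger value. Remove a length $|f(a)-f(b)|^\beta$ at the end with the smaller value.
- **Iterative step.** Take an interval $[l,r]$ of greatest height and evaluate its midpoint $\xi$. Put $d=|f(\xi)-M|^\beta$. If $f(\xi)\le M$, replace it by $[l,\xi-d]$ and $[\xi+d,r]$. Otherwise replace it by $[l+d,\xi]$ and $[\xi,r-d]$. The new level is $\max(M,f(\xi))$.
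- **Stopping criterion.** Stop when no height exceeds $\varphi+\varepsilon$.

By induction, $f\le M\le\varphi$ at both ends of each listed interval, and $f\le\varphi$ outside these intervals. Hence $f\le H$ on each listed interval, and the answer is correct.

In $n$ variables we use the standard *dyadic algorithm* (see [5] [7]). It starts from $Q$ and gives a cube of diameter $D$ the height $f(\text{center})+D^s$. It splits a cube of greatest height into $2^n$ equal cubes, with the same stopping criterion.

Bounds of the following type are known for Lipschitz functions [2] [5].

**Proposition 2.** The midpoint algorithm satisfies $N(f)\le3+2\cdot4^\beta\int_a^b g^{-\beta}$. The dyadic algorithm satisfies $N(f)\le C\int_Q g^{-\beta n}$.

*Proof.* A selected interval has $H>\varphi+\varepsilon$ and $H\ge\max f$. So $w^s>\varepsilon$ and $w^s\ge\max f-M$. If it produces new intervals, then $d<w$, so $|f(\xi)-M|<w^s$. Thus $g(\xi)\le3w^s$, and $g\le4w^s$ on the whole interval.

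For almost every $x$, the productive intervals containing $x$ are nested, each at most half as long as the preceding one. The sum of their inverse lengths is therefore at most $4^\beta g(x)^{-\beta}$. By integration, the number $P$ of productive intervals is at most $4^\beta\int g^{-\beta}$. At most $1+2P$ intervals are ever listed, which gives the first bound.

In the same way, $g\le3D^s$ on every cube that is split. Summing inverse volumes bounds the number of these cubes by $C\int g^{-\beta n}$. The initial evaluation is absorbed because $g\le1+\sqrt n$. ∎

### 2.3. Optimality Theorem

**Theorem 1.** For the maximum norm, all $n\ge1$ and $0\le\eta\le1/2$,
$$\mathcal R_\eta(\varepsilon)\asymp(\varepsilon+\eta)^{1-\beta n}.$$
The dyadic algorithm attains this order, and so does the midpoint algorithm when $n=1$. The lower bound already holds for functions whose maximum is attained at the origin.

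*Proof. Upper bound.* Take a smallest certificate and one of its balls $B(y,r)$, so that $r^s=g(y)\le2$. If $\|x-y\|=r(1-u)$ with $0\le u\le1$, then
$$g(x)\ge r^s\big(1-(1-\eta)(1-u)^s\big)\ge r^s\max(\eta,su).$$
Also $g(x)\ge\varepsilon\ge\varepsilon r^s/2$. Hence
$$\int_{Q\cap B(y,r)}g^{-\beta n}\le C\int_0^1(\varepsilon+\eta+u)^{-\beta n}\,du\le C(\varepsilon+\eta)^{1-\beta n}.$$
Sum over the $m(f)$ balls and apply Proposition 2.

*Lower bound.* We hide narrow wells whose bottoms give a short certificate. Since $\mathcal R_\eta\ge1$, we may assume that $\varepsilon+\eta$ is small.

Put $\theta=1-\eta$ and $e=(1-s)\varepsilon/3$. Let $J$ be the least positive integer with $\eta J^{-s}\le e/2$, and put $\ell=1/J$. Then $\ell^s\asymp\varepsilon/(\varepsilon+\eta)$, so we may assume $e\le\ell^s/2$. Set
$$\delta=e\ell^{1-s}/8\le\ell/16,\qquad U=\{x\in Q:\operatorname{dist}(x_1,\ell\mathbb Z)\le\delta\},\qquad D(x)=\operatorname{dist}(x,U).$$
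We have $|U|=2\delta/\ell$.

Cut $Q$ into $(2J)^n$ cubes $K_i$ of side $\ell/2$. Each has a face on a hyperplane $x_1\in\ell\mathbb Z$. In local coordinates where $K_i=[0,\ell/2]^n$ and this face is $x_1=0$, let
$$A_i=[\ell/3,\ell/2]\times[\ell/6,\ell/3]^{n-1}.$$
Choose $c_i\in A_i$ uniformly and independently. Then $D_i=D(c_i)\in[\ell/4,\ell/2]$. Define
$$g_0=\max(\varepsilon,\theta D^s),\qquad g_i(x)=e+\theta\big(D_i^s-\|x-c_i\|^s\big),\qquad g=\max\big(g_0,\max_i g_i\big).$$
The function $f=-g$ has Hölder constant at most $\theta$. Since $g\geq\varepsilon$, with equality on $U$, the origin maximizes $f$ and $g$ is its gap function.

*The certificate is short.* We have $g(c_i)\ge D_i^s+e/2$, so
$$g(c_i)^\beta\ge D_i+\tfrac e2D_i^{1-s}\ge D_i+\delta.$$
The last quantity is the first local coordinate of $c_i$, so $B(c_i,g(c_i)^\beta)$ contains $K_i$. Therefore $m(f)\le(2J)^n+1$.

*The wells are narrow.* Put $\rho=(2\varepsilon/3)^\beta$. We claim that $g_i(x)\le g_0(x)$ whenever $d=\|x-c_i\|\ge\rho$.

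If $d\ge D_i-\rho$, then $g_i(x)\le e+\rho^s\le\varepsilon$. Otherwise both $d$ and $D_i-d$ are at least $\rho$. Concavity gives $(a+b)^s\le b^s+sa^s$ for $0<a\le b$. Hence
$$D_i^s-d^s\le(D_i-d)^s-(1-s)\rho^s\le D(x)^s-2e.$$
Since $\theta\ge1/2$, the claim follows.

*Few wells are found.* Fix the seed. Say that $c_i$ is *hit* when a point within $\rho$ of it is evaluated, and reveal $c_i$ at that moment. By the claim, the revealed centers determine all observed values. Given this information, each center not yet hit is uniform on the part of $A_i$ farther than $\rho$ from all evaluated points. Call $A_i$ *exhausted* if this part has less than half its volume.

Put $\kappa=(2\rho)^n/(\ell/6)^n$. The $A_i$ have disjoint interiors, so $N$ evaluations exhaust at most $2\kappa N$ of them. Each new evaluation hits, in conditional expectation, at most $2\kappa$ centers of unexhausted sets. The number $Z$ of centers hit therefore satisfies $\mathbb EZ\le4\kappa\,\mathbb EN$.

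*Conclusion.* By Proposition 1, the balls $B(y,g(y)^\beta)$ of the evaluated points cover $U$. If $g(y)=g_0(y)$, the radius is $\varepsilon^\beta$ or at most $D(y)$, so the ball meets $U$ in volume at most $C\varepsilon^{\beta n}$. Otherwise $g(y)=g_i(y)\le2\ell^s$ for a center $c_i$ within $\rho$ of $y$. The ball then lies in $B(c_i,C\ell)$, which meets $U$ in volume at most $C\delta\ell^{n-1}$. Thus
$$2\delta/\ell\le C\varepsilon^{\beta n}\,\mathbb EN+C\delta\ell^{n-1}\,\mathbb EZ\le C\varepsilon^{\beta n}\,\mathbb EN.$$
After averaging over the seed, some choice of the centers gives
$$\frac{\mathbb EN(f)}{m(f)}\ge c\,\delta\ell^{n-1}\varepsilon^{-\beta n}\asymp(\ell^s/\varepsilon)^{\beta n-1}\asymp(\varepsilon+\eta)^{1-\beta n}.\qquad∎$$

So the first shortcut of [1] changes the competitive ratio by at most a constant factor. Exact intersection of the overestimators cannot improve its order.

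## 3. Shallow Points of a Covering

The multivariate problem is governed by the following quantity.

**Definition 4.** For $t>0$, let
$$V(t)=\sup\frac{|\{x\in Q:\psi(x)\le t\}|}{m},$$
where the supremum is over all $m$ and all coverings by $m$ balls.

The function $V$ is nondecreasing and at most $1$, so it suffices to prove the estimates below for small $t$. If $\{\psi\le t\}$ is nonempty and $t\le1$, all radii are at most $C$.

Suppose that $\psi(x)\le t$ and $\|x-c_i\|=r_i(1-u)$ with $u\ge0$. Since $1-(1-u)^s\ge su$, we get
$$u\le u_i:=\beta t\,r_i^{-s}.\tag{1}$$
Each ball thus contributes a volume at most $Cr_i^nu_i\le Ct$. Hence $V(t)\le Ct$ for both norms. Euclidean balls satisfy a stronger bound.

**Theorem 2.** For the Euclidean norm, $n\ge2$ and $0<t\le1$,
$$c\,t^{b_n}\le V(t)\le C\,t^{a_n},$$
where
$$a_n=\max\Big(\frac32,\sqrt n-3\Big),\qquad b_n=\min_{2\le k\le n+1}\Big(k-1+\frac12\Big\lfloor\frac nk\Big\rfloor\Big).$$
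In particular, $a_n=b_n=3/2$ for $n=2,3$, and $b_n\le\sqrt{2n}$ for all $n\geq2$.

For the last inequality when $n\ge3$, take $k=\lceil\sqrt{n/2}\rceil$. The bounds on $V$ follow from Propositions 3, 4 and 5.

We write $P_i(x)=r_i^2-|x-c_i|^2$. By (1),
$$\psi(x)\le t\quad\Longrightarrow\quad P_i(x)\le2r_i^2u_i\le Ct\quad\text{for all }i.\tag{2}$$

### 3.1. Bidimensional Sections

**Proposition 3.** For the Euclidean norm and $n\ge2$, we have $V(t)\le Ct^{3/2}$.

*Proof.* We first show that a convex polygon with $v$ sides, contained in the unit disc, meets the annulus $1-|x|^2\le u$ in area at most $Cvu^{3/2}$. We may assume $u<1$. From a point of the intersection, move radially outward. A side is reached within distance $u$, at a point of the annulus. Each side meets the annulus in at most two segments of length at most $2\sqrt u$, and the bound follows.

Now use the power diagram [12]. Its cells
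$$Z_i=\{x\in Q:P_i(x)\ge P_j(x)\text{ for all }j\}$$
are convex, they cover $Q$, and $Z_i\subset B(c_i,r_i)$. A ball with $u_i\ge1/2$ has volume at most $Ct^{\beta n}\le Ct^{3/2}$, so we need only consider the other cells.

A point $x$ of such a cell with $\psi(x)\le t$ has $|x-c_i|\ge r_i/2$. So the projection of $x-c_i$ on some coordinate plane has length at least $r_i/(2\sqrt n)$. Fix one coordinate plane, consider only the points for which it has this property, and cut $Q$ by the planes parallel to it.

In almost every section the cells tile a square by at most $m$ convex polygons. By Euler's formula, their numbers of sides $v_i$ satisfy $\sum v_i\le10m$. If the $i$th polygon contains a point under consideration, the section of the $i$th ball is a disc of radius between $r_i/(2\sqrt n)$ and $r_i$. By (2) and the first paragraph, these points occupy an area at most
$$Cv_ir_i^2u_i^{3/2}\le Cv_it^{3/2}r_i^{2-3s/2}\le Cv_it^{3/2}.$$
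Sum over $i$, integrate over the sections, and sum over the coordinate planes. ∎

### 3.2. Multidimensional Case

The next proof rests on an alternative. Either a shallow point is close to a flat determined by a few balls, or the shallow set is thin around it in many directions. In the second case we pair the thin set with a large dual set. This pairing is in the spirit of the Mahler volume arguments of Arya, da Fonseca and Mount [13].

**Proposition 4.** For the Euclidean norm, $n\ge3$, $k=\lfloor\sqrt{n+1}\rfloor$ and $0<t\le1$,
$$V(t)\le Ct^{k(k-1)/(k+1)}\le Ct^{\sqrt n-3}.$$

*Proof.* Given a covering by $m$ balls, define on $\mathbb R^n$
$$F(x)=\frac{|x|^2}2+\frac12\max_iP_i(x)+2\sqrt n\sum_{j=1}^n\max(0,-x_j,x_j-1).$$
This is the maximum of at most $3^nm$ affine functions, whose slopes $p_i$ satisfy $|p_i|\le C$. The term $\frac12\max P_i$ is nonnegative on $Q$ and $2\sqrt n$-Lipschitz on $[-1,2]^n$. Hence $F(x)\ge|x|^2/2$ on $[-1,2]^n$. By (2), it suffices to bound the volume of
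$$E=\{x\in Q:F(x)\le|x|^2/2+\tau\},\qquad\tau=Ct.$$
We may assume $\tau\le1/36$ and $|E|>0$.

*Step 1: vectors attached to a point.* For $x\in E$, put
$$\phi(z)=F(x+z)-F(x)-\langle x,z\rangle=\max_i\big(\langle p_i-x,z\rangle-e_i\big),$$
where all $e_i\ge0$. Then $\phi(0)=0$, and
$$\phi(z)\ge|z|^2/2-\tau\qquad\text{for }|z|\le1.\tag{3}$$
By convexity, $\phi$ attains its global minimum in the unit ball, and this minimum is at least $-\tau$.

At a minimizer, zero is a convex combination of the active slopes. By Carathéodory's theorem there are weights $\lambda_i\ge0$ of sum $1$, at most $n+1$ of them nonzero, with
$$\sum\lambda_i(p_i-x)=0,\qquad\sum\lambda_ie_i\le\tau.$$
Put $v_i=\lambda_i(p_i-x)$. Since $\phi\ge-\tau$, we have $\langle v_i,z\rangle\le\lambda_i\phi(z)+\tau\le\phi(z)+2\tau$. Since $\sum v_i=0$, it follows that
$$|\langle v_i,z\rangle|\le n\big(\phi(z)+2\tau\big)\qquad\text{for all }i\text{ and }z.\tag{4}$$

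Order these vectors greedily, so that $v_j$ is one farthest from the span of $v_1,\dots,v_{j-1}$. Let $\rho_j(x)$ be that distance. Fix positive thresholds $\delta_1,\dots,\delta_k$, with product $\Delta$.

*Step 2: points with $\rho_j(x)<\delta_j$ for a given $j\le k$.* Let $L$ be the span of $v_1,\dots,v_{j-1}$, and $\pi$ the orthogonal projection on $L$. Consider the weights $\mu_i\ge0$ with
$$\sum\mu_i=1,\qquad\sum\mu_i\pi(p_i-x)=0.$$
They form a polytope that contains $\lambda$ and is defined by at most $j$ equations. The linear form $\sum\mu_i\operatorname{dist}(p_i-x,L)$ is minimized at a vertex $\mu$, which has at most $j$ nonzero entries. For this vertex,
$$\Big|\sum\mu_ip_i-x\Big|\le\sum\mu_i\operatorname{dist}(p_i-x,L)\le\sum\operatorname{dist}(v_i,L)\le(n+1)\delta_j.$$
So $x$ is within $(n+1)\delta_j$ of one of at most $Cm^j$ flats of dimension at most $j-1$. These points lie in a set of volume at most $Cm^j\delta_j^{n+1-j}$.

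*Step 3: points with $\rho_j(x)\ge\delta_j$ for all $j\le k$.* Take a maximal $\sqrt\tau$-separated set $X$ of such points. For $x\in X$, the parallelepiped spanned by $v_1,\dots,v_k$ has $k$-volume at least $\Delta$.

If $x+z\in E$ and $|z|\le\sqrt\tau$, then $\phi(z)\le\tau+|z|^2/2\le2\tau$. By (4), $|\langle v_j,z\rangle|\le4n\tau$ for $j\le k$. Therefore
$$|E\cap B(x,\sqrt\tau)|\le C\tau^k\Delta^{-1}\tau^{(n-k)/2}.\tag{5}$$

To count the points of $X$, consider the vectors
$$y=\sum_{j\le k}\sigma_jv_j+\zeta,\qquad|\sigma_j|\le\frac1{2nk},\quad\zeta\perp v_1,\dots,v_k,\quad|\zeta|\le\sqrt\tau.$$
They fill a volume at least $c\Delta\tau^{(n-k)/2}$. For $|z|=6\sqrt\tau$, (4) and (3) give
$$\phi(z)-\langle y,z\rangle\ge\tfrac12\phi(z)-7\tau>0.$$
So the convex function $\phi-\langle y,\cdot\rangle$, which vanishes at $0$, has a global minimum in $B(0,6\sqrt\tau)$. This means that $x+y$ is a subgradient of $F$ at a point within $6\sqrt\tau$ of $x$.

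All subgradients of $F$ lie in a ball of radius $C$. Almost every vector is a subgradient at no more than one point, because the convex conjugate of $F$ is differentiable almost everywhere in its domain. Finally, each point is within $6\sqrt\tau$ of at most $C$ points of $X$. Hence
$$\#X\cdot\Delta\tau^{(n-k)/2}\le C.$$
With (5), the points of this step lie in a set of volume at most $C\tau^k\Delta^{-2}$.

*Step 4: choice of the thresholds.* We have proved
$$|E|\le C\sum_{j=1}^km^j\delta_j^{n+1-j}+C\tau^k\Delta^{-2}.$$
Take $\delta_j=c\,(|E|/m^j)^{1/(n+1-j)}$, with $c$ so small that the first term is at most $|E|/2$. Then
$$|E|^{1+A}\le C\tau^km^{B},\qquad A=\sum_{j=1}^k\frac2{n+1-j},\qquad B=\sum_{j=1}^k\frac{2j}{n+1-j}.$$
Every denominator is at least $k(k-1)$. So $B-A\le1$ and $A\le2/(k-1)$, which gives
$$|E|\le Cm\,\tau^{k/(1+A)}\le Cm\,\tau^{k(k-1)/(k+1)}.$$
The last exponent exceeds $k-2$, which exceeds $\sqrt n-3$. ∎

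### 3.3. Coverings with Many Shallow Points

The construction uses spheres in orthogonal subspaces, as in the configuration of Lenz [14]. A similar division of the dimension appears in the work of Amenta, Attali and Devillers on Delaunay triangulations [15].

**Proposition 5.** For the Euclidean norm, $2\le k\le n+1$, $d=\lfloor n/k\rfloor$ and $0<t\le1$, we have $V(t)\ge c\,t^{k-1+d/2}$.

*Proof.* Split $\mathbb R^{n+1}$ into $k$ orthogonal subspaces of dimensions between $1$ and $d+1$. Write $z=(z_1,\dots,z_k)$ accordingly, and put $a=k^{-1/2}$. On the unit sphere, $\max_j|z_j|\ge a$. Equality holds on
$$T=\{z:|z_1|=\dots=|z_k|=a\},$$
a smooth submanifold of codimension $k-1$ in the sphere.

Let $t\le a/4$ and $b=a-t$. Take a $\sqrt t$-net in the unit sphere of each subspace, with at most $Ct^{-d/2}$ vectors $\nu$ in all. The caps $\langle z,\nu\rangle\ge b$ cover the unit sphere. Every $z$ within $t$ of $T$ satisfies $\langle z,\nu\rangle\le b+2t$ for all $\nu$.

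Fix $z^0\in T$. Write $\nu=\nu_0z^0+\nu'$ with $\nu'\perp z^0$, and keep only the caps with $\nu_0\ge a/2$. These still cover the points of the sphere within $a/4$ of $z^0$. Use the stereographic coordinates
$$z(x)=\frac{(1-|x|^2)z^0+2x}{1+|x|^2},\qquad x\in(z^0)^\perp\cong\mathbb R^n.$$
A direct computation gives
$$(1+|x|^2)\big(\langle z(x),\nu\rangle-b\big)=(\nu_0+b)\big(r_\nu^2-|x-c_\nu|^2\big),$$
where
$$c_\nu=\frac{\nu'}{\nu_0+b},\qquad r_\nu=\frac{\sqrt{1-b^2}}{\nu_0+b}.$$
So the retained caps become balls with $|c_\nu|\le C$ and $r_\nu\asymp1$. They cover a ball $B(0,2\delta)$, with $\delta>0$ independent of $t$.

Let $U$ be the set of $x\in B(0,\delta)$ for which $z(x)$ is within $t$ of $T$. Then $|U|\ge ct^{k-1}$. On $U$ we have $r_\nu^2-|x-c_\nu|^2\le Ct$, and hence $r_\nu^s-|x-c_\nu|^s\le Ct$.

Take a fixed cube containing $B(0,2\delta)$ and all the centers. Cover its part outside $B(0,2\delta)$ by at most $C$ balls of radius $\delta$ centered in that part. These contribute no positive depth on $U$. After scaling the cube to $Q$, we obtain $V(Ct)\ge ct^{k-1+d/2}$. ∎

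## 4. Optimization of a Multivariate Hölderian Function

### 4.1. The Competitive Ratio

By Proposition 1(b), $|\{g\le t\}|\le m(f)V(t)$. Since $g\ge\varepsilon$, for every $p>0$ we have
$$\int_Qg^{-p}\le p\,m(f)\int_\varepsilon^\infty V(t)\,t^{-p-1}\,dt.\tag{6}$$

**Theorem 3.** For both norms and all $n\geq1$,
$$c\,\varepsilon^{-\beta n}V(\varepsilon)\le\mathcal R(\varepsilon)\le C\,\varepsilon^{-\beta n}V(\varepsilon)\log(2/\varepsilon).$$
The dyadic algorithm satisfies the upper bound.

*Proof.* Take a covering by $m$ balls for which $U=\{\psi\le\varepsilon\}$ has positive volume. For $z\in U$, put
$$f_\circ=-\max(2\varepsilon,\psi-\varepsilon),\qquad f_z(x)=\max\big(f_\circ(x),-\|x-z\|^s\big).$$
These functions belong to $\mathcal H$, and $\max f_z=0$. Since $\psi(x)\le\varepsilon+\|x-z\|^s$, the gap function of $f_z$ is at least $\psi$. So $m(f_z)\le m+1$ by Proposition 1(c). The same inequality shows that $f_z=f_\circ\le-2\varepsilon$ outside $B(z,(2\varepsilon)^\beta)$.

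An algorithm run on $f_z$ must evaluate a point of this ball. Until it does, it follows its run on $f_\circ$. For a fixed seed and $z$ uniform in $U$, the probability that $N(f_z)\le j$ is therefore at most $Cj\varepsilon^{\beta n}/|U|$. Thus $\mathbb EN(f_z)\ge c|U|\varepsilon^{-\beta n}$ for some $z$, which gives the lower bound.

For the upper bound, shrink a covering by an integer factor $J$ and tile $Q$ with $J^n$ mirror images of it. In each tile, the nearest image of a given center is the one in that tile. So the depth in each tile is $J^{-s}$ times the original depth, and $V(J^s\varepsilon)\le J^nV(\varepsilon)$. It follows that
$$V(t)\le2^n(t/\varepsilon)^{\beta n}V(\varepsilon)\qquad\text{for }t\ge\varepsilon.$$
A single ball shows that $V(\sqrt n)=1$, so $\varepsilon^{-\beta n}V(\varepsilon)\ge c$. Now apply (6) with $p=\beta n$, using the displayed bound for $t\le1$ and $V\le1$ for $t>1$. Proposition 2 concludes. ∎

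If $V(t)\le Ct^\gamma$ with $\gamma<\beta n$, then (6) gives the ratio $C\varepsilon^{\gamma-\beta n}$ without a logarithm. Theorem 2 therefore yields the following.

**Corollary 1.** For the Euclidean norm and $n\ge2$,
$$c\,\varepsilon^{b_n-\beta n}\le\mathcal R(\varepsilon)\le C\,\varepsilon^{a_n-\beta n},$$
with $\sqrt n-3\le a_n\le b_n\le\sqrt{2n}$. For $n=2$ and $n=3$, we have $\mathcal R(\varepsilon)\asymp\varepsilon^{3/2-\beta n}$.

### 4.2. Reduction by α-Dense Curves

From now on $n\ge2$. The second shortcut of [1] takes the following form.

**Definition 5.** A *curve method* splits the accuracy as $\varepsilon=\varepsilon_1+\varepsilon_2$, with both parts positive. It fixes a $\Lambda$-Lipschitz curve $h:[0,T]\to Q$ passing within $\alpha=\varepsilon_1^\beta$ of every point of $Q$. It then maximizes $f\circ h$ to accuracy $\varepsilon_2$, by any algorithm for univariate functions with Hölder exponent $s$ and constant $\Lambda^s$.

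**Theorem 4.** There is a curve method, using the midpoint algorithm, whose competitive ratio is at most $C\mathcal R(\varepsilon)$ in each of these cases:

(a) the maximum norm, with any $n\geq2$ and any $\beta>1$;

(b) the Euclidean norm, with $n\in\{2,3\}$ and $\beta>3/2$.

*Proof.* Take $\varepsilon_1=\varepsilon_2=\varepsilon/2$. Cut $Q$ into $J^n$ cubes of diameter at most $\alpha$, with $J\asymp1/\alpha$. Let $h$ join their centers in serpentine order at unit speed. It spends a time at most $1/J$ in each cube, and $g$ varies there by a factor at most $2$.

Since $\max f\circ h\ge\max f-\varepsilon/2$, the gap function of $f\circ h$ is at least
$$\max(\varepsilon/2,\ g\circ h-\varepsilon)\ge(g\circ h)/3.$$
Proposition 2 gives
$$N(f)\le C\varepsilon^{-\beta(n-1)}\int_Qg^{-\beta}.$$
If $V(t)\le Ct^\gamma$ with $\gamma<\beta$, then (6) with $p=\beta$ gives $N(f)\le Cm(f)\varepsilon^{\gamma-\beta n}$. Take $\gamma=1$ in case (a) and $\gamma=3/2$ in case (b), and compare with Theorem 1 and Corollary 1. ∎

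## 5. Test Functions

Two explicit functions, each with a certificate of at most two points, show the limits of the reduction. We take $\varepsilon$ small. An α-dense curve as in Definition 5 yields a covering of $Q$ by at most $\Lambda T/\alpha+1$ balls of radius $2\alpha$. Comparing volumes gives
$$\Lambda T\ge c\,\varepsilon^{-\beta(n-1)}.\tag{7}$$

**Proposition 6.** Every curve method has competitive ratio at least $c\,\varepsilon^{\beta-\beta n}$. For the Euclidean norm, this exceeds $\mathcal R(\varepsilon)$ by a power of $1/\varepsilon$ whenever $\beta<3/2$ or $n>(\beta+3)^2$.

*Proof.* Take $f(x)=\|x\|^s$. The origin and the opposite vertex form a certificate. The gap function of $f\circ h$ is at most $C$. By Proposition 1 applied in one variable, $[0,T]$ is covered by $N$ intervals of length at most $C/\Lambda$. Now use (7). In the stated cases $\beta<a_n$, so Corollary 1 gives the comparison. ∎

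The Lissajous curves of [1], scaled to $Q$, have last coordinate
$$h_n(t)=\frac{1+\sin qt}2,\qquad0\le t\le2\pi,$$
with $q$ a positive integer. They slow down near a face of the cube.

**Proposition 7.** For the maximum norm, every curve method whose curve has this last coordinate has competitive ratio at least $c\,\varepsilon^{1/2-\beta n}\asymp\varepsilon^{-1/2}\mathcal R(\varepsilon)$.

*Proof.* Take
$$f(x)=-\max\big(\varepsilon,\ 1-(1-x_n)^s\big).$$
Its gap function is $g=-f\le\max(\varepsilon,x_n)$. At a point with $x_n=1$ we have $g=1$, so $m(f)\le2$ by Proposition 1(c).

The gap function of $f\circ h$ is at most $g\circ h$. Hence the intervals of radius $g(h(t))^\beta/\Lambda$ around the evaluated parameters $t$ cover $[0,2\pi]$.

Let $\omega(t)\in[0,\pi]$ be the distance from $qt$ to $-\pi/2+2\pi\mathbb Z$. Then
$$h_n=\frac{1-\cos\omega}2\le\min\Big(\frac{\omega^2}4,\frac{3\omega}8\Big),\qquad\Lambda\ge\frac q2.$$
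If $h_n(t)>\varepsilon$, then $\omega(t)>2\sqrt\varepsilon$, and the radius at $t$ is at most $h_n(t)/\Lambda\le3\omega(t)/(4q)$. Such an interval misses the set $\{\omega\le\sqrt\varepsilon/2\}$, which has length $\sqrt\varepsilon$. Every other interval has radius at most $\varepsilon^\beta/\Lambda$. Thus $N\ge\Lambda\varepsilon^{1/2-\beta}/2$, and (7) concludes. ∎

The table summarizes the results, with each ratio written in the form $\varepsilon^{\gamma-\beta n}$. A larger $\gamma$ is better.

| Norm and dimension | Best algorithm | Best curve method |
|---|---|---|
| $n=1$ | $\gamma=1$ (midpoint algorithm) | not needed |
| Maximum norm, $n\ge2$ | $\gamma=1$ | $\gamma=1$ (Lissajous: $\gamma\le1/2$) |
| Euclidean, $n=2,3$ | $\gamma=3/2$ | $\gamma=3/2$ if $\beta>3/2$; $\gamma\le\beta$ always |
| Euclidean, $n\ge4$ | $\max(3/2,\sqrt n-3)\le\gamma\le\sqrt{2n}$ | $\gamma\le\beta$ |

The exact Euclidean exponent for $n\ge4$ remains open. By Theorem 3, finding it amounts to finding the exponent of $V$.
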